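# Densities for infinite products of random probability matrices without a separation condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** I consider independent identically distributed $D\times D$ probability matrices which take finitely many invertible values. These values are assumed to generate a Zariski dense subgroup of the invertible matrices with unit row sums. The product tends to a matrix with equal rows, and the question is whether the common row has a density. Let $h$ be the entropy of the product per factor, and let $\chi=-E\log|\det T|$. For $D=3$ I show that the row has a density if $h>\chi$ and is singular if $h<\chi$. For every $D\ge3$ it has a density if $h\ge(D-1)\chi$. This holds in particular when $\chi$ is small enough compared with the least probability of a value. No separation or Diophantine condition is placed on the matrix elements. The two entropy criteria also hold for self-affine measures whose maps generate a Zariski dense group of affine maps.

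**Key words:** random probability matrix, product, absolute continuity, self-affine measure, entropy

Products of random probability matrices describe finite systems whose transition probabilities fluctuate in time. Two questions arise about them: how fast the rows of the product merge, and how the common row is distributed. Wang [1] studied both. For $2\times2$ matrices with uniform elements, that paper obtains the density $6a(1-a)$, a result credited largely to Derrida. It also observes numerically that the distribution changes with that of the factors. Exact distributions are known for Dirichlet rows [2]. When the factors are discrete, even the existence of a density is a hard problem. For $D=2$ it includes the Bernoulli convolutions, where the answer depends on arithmetic [3–5].

For $D\ge3$ the distribution is a self-affine measure. Above the natural entropy threshold, such measures have densities for almost all translation parts, provided that the maps contract strongly [6]. Results for a given system mostly concern the dimension [7–9] or the projections [10]. The dimension formulas assume a separation condition, for example that distinct products of $n$ factors are at least $e^{-Cn}$ apart. This is automatic for algebraic elements, but can seldom be checked for others. It was removed only recently from the dimension formula on the line [11], by an argument which uses the commutativity of the contraction ratios.

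In this work I obtain densities with no separation condition. A probability matrix $T$ acts on row vectors by $y\mapsto yT$. This is an affine map of the hyperplane $\mathbb A=\{\sum y_i=1\}$, of dimension $d=D-1$, and it sends the simplex $\Delta$ into itself. The invertible matrices with unit row sums form the group $G$ of invertible affine maps of $\mathbb A$. Write $A_g$ for the linear part of $g$, acting on $V=\{\sum y_i=0\}$. Let $T_1,T_2,\dots$ be independent with law $\nu$. The standing assumption is:

**(Z)** $D\ge3$, and $\nu$ is supported on finitely many invertible probability matrices which do not all lie in one proper algebraic subgroup of $G$.

Products will denote compositions of maps. Thus $g_n=T_1T_2\cdots T_n$ is the left product of [1], and I write $\nu_n$ for its law. Give $V$ the $\ell^1$ norm. Then $\|A_g\|\le1$ for a probability matrix, with equality only if two rows have disjoint supports. That would force a nontrivial polynomial equation, so by (Z) some product has $\|A_g\|<1$.

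Hence the singular values of $A_{g_n}$ are $2^{-\lambda_in+o(n)}$, with $0<\lambda_1\le\dots\le\lambda_d$, and $g_n\Delta$ shrinks to a point $x$. This point is the common row, and $\mu$ denotes its law. All logarithms are to base 2. Put
$$\chi=\sum_i\lambda_i=-E\log|\det T_1|,\qquad h=\lim_n H(g_n)/n=\inf_n H(g_n)/n,$$
where $H$ is Shannon entropy. There are three results. Proposition 1 treats all $D\ge3$, Proposition 2 gives the sharp threshold for $D=3$, and Proposition 3 needs no knowledge of $h$.

**Proposition 1:** Assume (Z). If
$$h>\chi+\sum_{i<j}(\lambda_j-\lambda_i),\tag{1}$$
and in particular if $h\ge(D-1)\chi$, then $\mu$ has a density in $L^p(\Delta)$ for some $p>1$. If $h<\chi$, then $\mu$ is singular.

It is helpful to have a special case in mind before the proof. Fix $0<q<1$. At each step a uniformly chosen state $i$ gives away a fraction $q$ of its weight, in equal parts to the other states. The matrix is
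$$S_i=I+q\,e_if_i^{\,t},\qquad f_i=-e_i+\frac1{D-1}\sum_{j\ne i}e_j .\tag{2}$$
For $D=2$ this gives the Bernoulli convolution with ratio $1-q$. In general $\chi=-\log(1-q)$. At $q=1-1/D$ the images of $\Delta$ tile $\Delta$, and $\mu$ is uniform. For larger $q$ it is singular. For smaller $q$ the images overlap, and I return to this case at the end.

The proof has two parts. Lemmas 1 and 2 deduce a density from two inequalities for mutual information. They use the near orthogonality of thin pieces lying in different directions, a mechanism which goes back to Tsujii [12] and appears for random diffeomorphisms in [13,14]. Lemmas 3–6 derive the two inequalities from an excess of entropy. Collecting very fine entropy from many blocks at one scale of observation is an idea of [11]. The sumset estimate of that paper is replaced here by an anticoncentration estimate which comes from noncommutativity. The use of repeated sums and the central limit theorem follows Hochman [15] and Kaimanovich and Vershik [16].

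Some notation is needed. The letters $C,c$ denote positive constants independent of $n$, and $o$ is the centre of $\Delta$. The dyadic cube of side $2^{-j}$ containing $X$ is $[X]_j$. Non-integer levels are rounded, and manifolds are embedded in Euclidean space. Estimates of random quantities with an error $o(n)$ hold with probability tending to one. The following fact is used often. If $Y$ has $2^{O(n)}$ values, and with probability tending to one it lies in a list of $2^k$ values determined by $X$, then $H(Y|X)\le k+o(n)$.

Let $\mathbf P$ be the space of linear hyperplanes of $V$. The group $G$ acts on $\mathbb A\times\mathbf P$ by $g(y,L)=(gy,A_gL)$. Under (Z) the following facts are standard. For (a) and (b) see [17], especially Chapters 4, 10 and 14. For (c) see [18].

(a) The $\lambda_i$ are distinct. There is a random $\theta\in\mathbf P$ such that $A_{g_n}L\to\theta$ in probability for every $L$. For each unit vector $f$, $P(\operatorname{dist}(f,\theta)\le r)\le Cr^c$. The stationary law of the inverse matrices on lines also gives mass at most $Cr^c$ to balls of radius $r$.

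(b) For large $n$, every unit vector $w$ and every unit linear form $e$ satisfy $P(|e(A_{g_n}^{-1}w)|\le2^{-n})\le2^{-cn}$.

(c) In any linear representation of the walk, a fixed nonzero vector almost surely grows at the top Lyapunov exponent of some nonzero invariant subspace.

Let $\sigma_1\ge\dots\ge\sigma_d$ be the singular values of $A_g$, and let $f_g$ be its most contracted unit vector. Let $\Theta(g)$ be the span of the $d-1$ longest axes of the image of the Euclidean ball. The singular value decomposition gives
$$\operatorname{dist}(A_gL,\Theta(g))\le\frac{C\,\sigma_d}{\sigma_{d-1}\operatorname{dist}(f_g,L)} .\tag{3}$$

Put $z=(x,\theta)$. Its law $\eta$ is the only stationary law on $\Delta\times\mathbf P$, since $g_n\zeta\to z$ in probability for every $\zeta$. We have $z=g_nz_n$, where $z_n=(x_n,\theta_n)$ has law $\eta$ and is independent of $T_1,\dots,T_n$. Hence (a) and (3) give
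$$\operatorname{dist}(\theta,\Theta(g_n))\le2^{-(\lambda_d-\lambda_{d-1})n+o(n)} .\tag{4}$$
Define the mutual informations $h_x=I(T_1;x)$ and $h_z=I(T_1;z)$. By the chain rule,
$$I(g_n;x)=nh_x,\qquad I(g_n;z)=nh_z .$$

For a function $f$, let $g_*f=|\det A_g|^{-1}f\circ g^{-1}$.

**Lemma 1:** Take a finite family of maps $g\in G$ with $g\Delta\subset\Delta$, and weights $p_g>0$ of sum at most one. Let $\alpha_g,\beta_g$ be positive functions on $\mathbb A\times\mathbf P$ whose logarithms are bounded and uniformly continuous. Suppose that $\sum p_g\alpha_g\le1$, that $\sum p_g\beta_g\le1$, and that
$$\alpha_g(g\zeta)\,\beta_g(\zeta)\,|\det A_g|\ge\Lambda\qquad(\zeta\in\Delta\times\mathbf P).$$
Put $\mathcal Gf=\sum p_g\,g_*f$. Then the operator $S$ of averaging over a sufficiently fine finite partition of $\Delta$ satisfies $\|\mathcal G(I-S)\|_{L^2(\Delta)}\le2\Lambda^{-1/2}$.

To prove this, identify $\mathbb A$ with $\mathbb R^d$. For a centred Gaussian $\varphi$ with $\|\varphi\|_2=1$, set
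$$P_\varphi f(y,\xi)=(2\pi)^{-d}\Big|\int f(y')\varphi(y'-y)e^{-i\xi(y')}dy'\Big|^2 .$$
This function has integral $\|f\|_2^2$, and its $y$-marginal is $|f|^2*\varphi^2$. With $\varphi_g=|\det A_g|^{1/2}\varphi\circ A_g$ we have
$$P_\varphi(g_*f)(y,\xi)=|\det A_g|^{-1}P_{\varphi_g}f(g^{-1}y,\xi A_g).$$
The change of variables on the right preserves volume. Regard functions on $\mathbb A\times\mathbf P$ as functions of $(y,\xi)$ through $L=\ker\xi$. The Cauchy–Schwarz inequality gives $P_\varphi(\mathcal Gf)\le\sum p_g\alpha_g^{-1}P_\varphi(g_*f)$. Therefore
$$\|\mathcal Gf\|_2^2\le\sum_gp_g\int a_g\,P_{\varphi_g}f,\qquad a_g(\zeta)=\frac1{|\det A_g|\,\alpha_g(g\zeta)} .$$
By hypothesis, $\sum p_ga_g\le\Lambda^{-1}$ on $\Delta\times\mathbf P$.

It remains to replace $\varphi_g$ by $\varphi$. The function $P_\varphi f$ is the convolution of the Wigner functions of $f$ and $\varphi$ [19]. The latter, $W_\varphi$, is a centred Gaussian probability density. It follows that
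$$\int(a_g*W_\varphi)\,P_{\varphi_g}f=\int(a_g*W_{\varphi_g})\,P_\varphi f .$$
Given $\epsilon$, choose $\varphi$ narrow and then $R$ large. Both convolutions are then within $\epsilon$ of $a_g$ for $|\xi|>R$. For $f$ supported in $\Delta$ we obtain
$$\|\mathcal Gf\|_2^2\le(\Lambda^{-1}+3\epsilon)\|f\|_2^2+C\sum_\psi\int_{|\xi|\le R}P_\psi f,$$
where $\psi$ runs over $\varphi$ and the $\varphi_g$. The last term equals $\|Kf\|^2$ for a Hilbert–Schmidt operator $K$ on $L^2(\Delta)$. Since $\|K(I-S)\|\to0$ as the partition is refined, the lemma follows.

**Lemma 2:** If $h_x\ge\chi$ and $h_z>\chi$, then $\mu$ has a density in $L^p$ for some $p>1$.

Let $\mathcal J$ be the set of laws of pairs $(T,\zeta)$, with $\zeta=(y,L)\in\Delta\times\mathbf P$, such that $(T,y)$ has law $\nu\otimes\mu$ and $T\zeta$ has the same law as $\zeta$. This set is compact and convex. Every member satisfies
$$I(T;T\zeta)+I(T;\zeta)>\chi .\tag{5}$$
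Indeed, the first term is at least $h_x$. If the second term vanishes, then $\zeta$ is stationary and independent of $T$, so the first term is $h_z$.

Call a continuous function $U(T,\zeta)$ *admissible* if $\sum_T\nu(T)2^{U(T,\zeta)}\le1$ for every $\zeta$. Extend such functions to $\mathbb A\times\mathbf P$ by nearest point projection onto $\Delta$. They form a convex set. Whenever $T$ has law $\nu$,
$$I(T;\zeta)=\sup_U E\,U(T,\zeta).\tag{6}$$
One inequality is Jensen's. The other follows by approximating the conditional probabilities of $T$ by positive continuous functions.

By (6), the left side of (5) is lower semicontinuous, so its minimum over $\mathcal J$ exceeds $\chi$. The minimax theorem now gives admissible $U,U'$ and $\delta>0$ such that
$$\Psi(T,\zeta)=U(T,T\zeta)+U'(T,\zeta)+\log|\det T|$$
has mean at least $3\delta$ under every member of $\mathcal J$.

For a word $T_1\cdots T_n$ put
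$$\Psi_n=\min_{\zeta\in\Delta\times\mathbf P}\sum_{k=1}^n\Psi(T_k,\zeta_k),\qquad\zeta_k=T_{k+1}\cdots T_n\zeta .$$
Take a minimizing $\zeta$ and average the law of $(T_k,\zeta_k)$ over $k$. We have $T_k\zeta_k=\zeta_{k-1}$, and the first coordinate of $\zeta_k$ is close to $x_k$ when $n-k$ is large. So every limit of these averages is in $\mathcal J$, and $\liminf E\Psi_n/n\ge3\delta$. Since $\Psi_n$ is superadditive, Hoeffding's inequality applied to blocks gives $P(\Psi_n<\delta n)\le2^{-cn}$ for large $n$.

Write the operator $\mathcal L_nf=E(g_n)_*f$ as $\mathcal G+\mathcal B$, where $\mathcal G$ collects the words with $\Psi_n\ge\delta n$. For each word put
$$\log\alpha(\zeta)=\sum_kU(T_k,g_{k-1}^{-1}\zeta),\qquad\log\beta(\zeta)=\sum_kU'(T_k,T_{k+1}\cdots T_n\zeta).$$
The mean of $\alpha$ is at most one, as is seen by summing over $T_n$ first. The same holds for $\beta$, by summing over $T_1$ first. Thus Lemma 1 applies with $\Lambda=2^{\delta n}$. Also $\|\mathcal G(I-S)\|_{L^1}\le2$. For $1<p<2$, the Riesz–Thorin theorem and the triangle inequality give
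$$\|\mathcal G(I-S)\|_{L^p}\le2^{1-\delta n(1-1/p)},\qquad\|\mathcal B\|_{L^p}\le2^{-cn+Cn(1-1/p)} .$$
Choose $p$ near one and then fix $n$ large. Since $S$ is bounded from $L^1$ to $L^p$,
$$\|\mathcal L_nf\|_p\le\tfrac12\|f\|_p+C_n\|f\|_1 .$$
The iterates of the uniform density are therefore bounded in $L^p$. They converge weakly to $\mu$, which proves the lemma.

We next show that a bounded disturbance placed after $g_n$ does not destroy the information about $g_n$.

**Lemma 3:** For each $n$ let $g$ have law $\nu_n$, let $u$ be a random element of $G$, and let $z$ have law $\eta$ and be independent of $(g,u)$. Suppose that $u$ lies in a fixed compact set with probability tending to one, and that $\operatorname{dist}(z',uz)\to0$ in probability. Then $I(g;gz')\ge nh_z-o(n)$.

Draw a word $T_1\cdots T_n$ from its conditional law given $g$, independently of everything else. By (6), choose an admissible $U$ with $E\,U(T_1,T_1z)\ge h_z-\epsilon$. The corresponding function $\alpha$ has mean at most one, so Jensen's inequality gives
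$$I(g;gz')\ge\sum_kE\,U(T_k,T_k\cdots T_nz').$$
Let $f$ be the most contracted vector of $T_k\cdots T_n$. By independence and (a), the distances of $f$ from the hyperplanes of $z$ and of $z'$ are bounded away from zero in probability. By (3) and the contraction of $\mathbb A$, the distance between $T_k\cdots T_nz'$ and $T_k\cdots T_nz$ tends to zero in probability as $n-k\to\infty$. The sum is therefore at least $n(h_z-\epsilon)-o(n)$, which proves the lemma. The error is uniform over any family which satisfies the hypotheses uniformly.

Small perturbations of the identity have the form $\mathrm{id}+v$, where $v$ lies in the space $W$ of affine maps $\mathbb A\to V$. Put $\|v\|=\max_\Delta|v|$, so that $\|A_v\|\le\|v\|$. Conjugation acts by
$$g^{-1}(\mathrm{id}+v)g=\mathrm{id}+v\cdot g,\qquad v\cdot g=A_g^{-1}\,v\circ g .$$
For a probability matrix $g$,
$$\|v\cdot g\|\le\|A_g^{-1}\|\,\|v\|,\qquad\|A_{v\cdot g}\|\le\|A_g^{-1}\|\,\|A_g\|\,\|v\| .\tag{7}$$

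**Lemma 4:** The following hold uniformly over unit $v\in W$ and unit linear forms $e$ on $V$.

(i) For every product $g$ there are words $a,b$ of length at most $\dim W$ such that $|e((v\cdot agb)(o))|\ge c\|A_g^{-1}\|$.

(ii) For large $n$, every $y\in\Delta$ and every interval $J$ of length $2^{-n}$,
$$P\big(e((v\cdot g_n)(y))\in J\big)\le2^{-cn}.$$

By (Z), a subspace of $W$ which is invariant under the support of $\nu$ is invariant under $G$. If it is nonzero, it contains all constant maps. Indeed, conjugation by the translation by $w$ adds the constant $A_vw$ to $v$, and $GL(V)$ is transitive on nonzero constants. The vectors $v\cdot a$, with $a$ of length at most $\dim W$, span such a subspace.

Suppose (i) fails along a sequence. Pass to limits $v$ and $e$, and to a limit $R$ of the operators $w\mapsto w\cdot g/\|A_g^{-1}\|$. Then $R$ maps constants to constants and does not vanish on all of them. On the other hand, $e(A_b^{-1}Rw)=0$ for all constants $w$ and all words $b$ of length at most $\dim W$. This contradicts irreducibility on $V$.

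For (ii), note that the top exponent on every nonzero invariant subspace of $W$ is $\lambda_d$. By (c), every nonzero vector grows at this rate. The convergence $n^{-1}E\log\|v\cdot g_n\|\to\lambda_d$ is uniform in $v$, since otherwise averaging would produce a stationary law on lines of $W$ with a different rate. Apply Azuma's inequality to blocks. For any $\epsilon>0$, outside an event of exponentially small probability,
$$\|v\cdot g_n\|\ge2^{(\lambda_d-\epsilon)n},\qquad\|A_{g_n}^{-1}\|\,\|A_{g_n}\|\le2^{(\lambda_d-\lambda_1+\epsilon)n}.$$

Let $m=\lfloor\delta n\rfloor$ with $\delta$ small, and put $w=(v\cdot g_{n-2m})(o)$. By (7), outside such an event we have $|w|\ge1$, and $v\cdot g_{n-2m}$ differs from the constant $w$ by at most $C2^{-\lambda_1n/2}|w|$. Hence
$$e((v\cdot g_n)(y))=e(MM'w)+o(2^{-2m}|w|),$$
where $M,M'$ are independent copies of $A_{g_m}^{-1}$, independent of $w$.

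Fix $w$, and let $M''$ be a third copy. For an interval $J'$ of length $2^{-2m}|w|$, the Cauchy–Schwarz inequality gives
$$P(e(MM'w)\in J')^2\le P\big(|e(M(M'-M'')w)|\le2^{-2m}|w|\big).$$
Since $d\ge2$, some unit form vanishes on $M''w$. Applying (b) to this form shows that $|(M'-M'')w|>2^{-m}|w|$, except with probability $2^{-cm}$. A second use of (b), for $M$, bounds the right side by $2^{1-cm}$. This proves (ii).

Now we measure how much of the entropy of $g_n$ is visible at unit scale in $G$. Fix a compact symmetric neighbourhood $\mathcal K_0$ of the identity, and a maximal family of disjoint translates $\gamma\mathcal K_0$. Assign to each $g$ a centre $\gamma(g)$ from this family with $\gamma(g)^{-1}g\in\mathcal K_0^2$. Put
$$h_0=\limsup_n H(\gamma(g_n))/n .$$
The next lemma takes the place of a separation condition.

**Lemma 5:** Suppose $h>h_0$. There are a compact set $\mathcal K\subset G$ and constants $c,K_0>0$ with the following property. For every $K$ and all large $n$ there are discrete random variables $\mathcal A$ and $u\in\mathcal K$ such that, for an independent $z$ of law $\eta$,
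$$H([u]_{K_0n}\mid\mathcal A)\ge cn,\qquad I(u;[uz]_{Kn}\mid\mathcal A)=o(n).\tag{8}$$

Let $F$ be the support of $\nu_n$. Fix $C_0\ge1$ such that $|F|$, $1/\nu_n(g)$ and $\|A_g^{-1}\|$ are at most $2^{C_0n}$ for $g\in F$. Put $B=5C_0$ and $K_0=B+2C_0+2$. The set
$$F'=\{g\in F:\|A_g\|\le2^{-\lambda_1n/2}\}$$
has probability tending to one. For $g\in F'$, let the *cluster* $Q_r(g)$ consist of the elements which can be reached from $g$ by steps of length at most $r$ inside $F'$. For $g\notin F'$ put $Q_r(g)=\{g\}$.

These partitions are nested, so there are at most $2|F|$ clusters in all. An $r$-cluster has diameter at most $|F|r$. Distinct $r$-clusters in $F'$ are more than $r$ apart. Put $\phi(r)=H(Q_r(g_n))$ and $\kappa=(h-h_0)/2$.

Suppose first that $\phi(2^{-Bn})\ge H(g_n)-\kappa n$. Take $g=g_n$, $\mathcal A=\gamma(g)$ and $u=\gamma(g)^{-1}g$. On $F'$, the pair $(\mathcal A,[u]_{K_0n})$ determines $Q_{2^{-Bn}}(g)$. Thus $H([u]_{K_0n}|\mathcal A)\ge\kappa n-o(n)$. Let $\tilde g$ be a conditionally independent copy of $g$ given $\mathcal A$. Since $\tilde g^{-1}g$ is bounded, Lemma 3 gives
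$$I(\mathcal A;gz)\ge I(\tilde g;gz)\ge nh_z-o(n).$$
As $I(g;gz)=nh_z$, we get $I(u;uz|\mathcal A)=o(n)$, and (8) holds.

For the rest of the proof, suppose instead that
$$H(g_n)-\phi(2^{-Bn})>\kappa n .\tag{9}$$
This entropy may lie at arbitrarily small scales. We let later factors magnify it, and reveal it just before it reaches unit size.

*Step 1: the revealed information.* Cut the sequence of factors into blocks $b_1,s_1,b_2,s_2,\dots$, each of law $\nu_n$. At stage $k$ put
$$p_i=b_{i+1}s_{i+1}\cdots b_ks_k,\qquad p_k=\mathrm{id}.$$
Define $N_i,r_i,Q_i$ for $i=k,k-1,\dots,1$ as follows. Let $N_i$ be the least value of $\|A_{p_i}^{-1}\|$ when each $b_j$ with $j>i$ varies over $Q_j$. Then put
$$r_i=2^{-Bn}/N_i,\qquad Q_i=Q_{r_i}(b_i).$$
Let $\mathcal A_k=(s_i,Q_i)_{i\le k}$. Every sequence in $\prod Q_i$ gives the same $\mathcal A_k$, and I call such sequences *compatible*. Given $\mathcal A_k$, the $b_i$ are independent, with law $\nu_n$ conditioned on $Q_i$.

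All linear parts have norm at most one. Therefore
$$N_i\le N_{i-1}\le2^{2C_0n}N_i,\qquad N_{i-1}\ge2^{\lambda_1n/2}N_i\quad\text{if }b_i\in F' .\tag{10}$$
Downward induction on $i$ also shows that, from stage $k$ to stage $k+1$, no $N_i$ decreases and no $Q_i$ grows. So $\mathcal A_{k+1}$ determines $\mathcal A_k$. If $b_{k+1}\in F'$, each $N_i$ increases by at least the factor $2^{\lambda_1n/2}$.

For two compatible sequences $b,b'$ put $u_i=p_i'^{-1}p_i$. Then
$$u_{i-1}-u_i=A_{p_i'}^{-1}\,(v_i\cdot s_i)\circ p_i,\qquad v_i=A_{b_i'}^{-1}(b_i-b_i').\tag{11}$$
We show by downward induction that $\|u_i-\mathrm{id}\|\le1/2$ for all compatible pairs. This bound at an index $j$ implies $\|A_{p_j'}^{-1}\|\le2N_j$. If it holds for all $j\ge i$, then (11) gives
$$\|u_{i-1}-\mathrm{id}\|\le2^{2C_0n+1}\sum_{j\ge i}N_j\operatorname{diam}Q_j\le2^{2C_0n+1}\cdot4|F|^22^{-Bn}\le\tfrac12 .\tag{12}$$
For the middle inequality, group the terms according to the cluster $Q_j$. Each term is at most $|F|2^{-Bn}$. By (10), the nonzero terms belonging to one cluster decrease at least by a factor two.

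Let $\hat p$ be the value of $p_0$ for one compatible sequence, chosen as a function of $\mathcal A_k$. Put $u=\hat p^{-1}p_0$. By (12), $u$ lies in a fixed compact subset of $G$.

*Step 2: the information bound.* In this step $z$ is the limit point of the whole sequence. Thus $z=\hat p\,u\,z_{2kn}$. Fix an integer $l\ge2K/\lambda_1$. Resample the $b_i$ given $\mathcal A_{k+l}$. Let $\tilde u$ be the resulting value of the stage $k$ variable $u$, and put
$$\tilde g=\tilde b_{k+1}s_{k+1}\cdots\tilde b_{k+l}s_{k+l}.$$
The resampled sequence has the original law. So $\tilde g$ has law $\nu_{2ln}$ and is independent of $(\mathcal A_k,\tilde u)$. By (12) at stage $k+l$,
$$z=\hat p\,\tilde u\,\tilde g\,u^*z_{2(k+l)n},\qquad\|u^*-\mathrm{id}\|\le\tfrac12 .$$
The chain rule and Lemma 3 now give
$$I(\mathcal A_{k+l};z|\mathcal A_k)\ge I(\tilde u,\tilde g;z|\mathcal A_k)\ge I(\tilde u;z|\mathcal A_k)+2lnh_z-o(n),$$
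uniformly in $k$. Sum this over multiples $k$ of $l$, and use $I(\mathcal A_k;z)\le2knh_z$. It follows that, for each $n$, there are arbitrarily large $k$ with $I(\tilde u;z|\mathcal A_k)=o(n)$.

With probability tending to one, $b_{k+1},\dots,b_{k+l}$ all lie in $F'$. Then every $N_j$ grows by at least $2^{Kn}$ between the two stages. Use the first bound in (12) with the $N_j$ of stage $k$ and the clusters of stage $k+l$. It gives $\|u-\tilde u\|\le C2^{-Kn}$. Hence $H([u]_{Kn}|\tilde u)=o(n)$, and so $I([u]_{Kn};z|\mathcal A_k)=o(n)$. Finally, $[u]_{Kn}$ and the independent point $z_{2kn}$ determine $[uz_{2kn}]_{Kn}$ up to boundedly many choices. Therefore
$$I(u;[uz_{2kn}]_{Kn}\mid\mathcal A_k)=o(n).\tag{13}$$

*Step 3: the entropy about to be revealed.* Put $r_i'=2^{-2C_0n}r_i$ and
$$X_i=\log\frac{\nu_n(Q_i)}{\nu_n(Q_{r_i'}(b_i))}\in[0,C_0n],\qquad X=\sum_{i\le k}X_i .$$
Given the blocks of index greater than $i$, the mean of $X_i$ is $\phi(r_i')-\phi(r_i)$. By (10), $r_i'\le r_{i-1}$. Hence $EX\ge E\phi(r_1)-\phi(2^{-Bn})$. Since $r_1\to0$ as $k\to\infty$, (9) shows that $EX\ge\kappa n/2$ for all large $k$. Fix such a $k$ for which (13) also holds.

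The difference $\phi(r_i')-\phi(r_i)$ is the mass of $(r_i',r_i]$ under the measure $-d\phi$, whose total mass is at most $C_0n$. As $i$ decreases, $r_i$ never increases. It falls by the factor $2^{-\lambda_1n/2}$ or more at each block in $F'$, and these occur independently with probability at least $1/2$. So the expected number of these intervals which contain a given point is bounded. The same is true for the intervals of index below $i$, conditionally on the blocks of index at least $i$. Consequently
$$E\Big[\sum_{j<i}X_j\Bigm|\text{blocks of index}\ge i\Big]\le Cn .$$
It follows that $EX\le Cn$ and $EX^2\le Cn^2$. By the Paley–Zygmund inequality,
$$P(X\ge\kappa n/4)\ge c .\tag{14}$$

*Step 4: different blocks do not cancel.* Given $\mathcal A_k$, generate $b_i$ in two stages. First draw a representative of each $r_i'$-cluster inside $Q_i$, using $\nu_n$ conditioned on that cluster. Then choose one of these clusters with its conditional probability, and let $b_i$ be its representative. Let $\mathcal A$ consist of $\mathcal A_k$ and all the representatives. The bound (13) remains true with $\mathcal A$ in place of $\mathcal A_k$, because $z_{2kn}$ is independent of $(\mathcal A,u)$.

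Let $(b',u')$ be a conditionally independent copy of $(b,u)$ given $\mathcal A$. Then
$$P(b'=b\mid\mathcal A,b)=2^{-X},\qquad\sum_iP(b_i'\ne b_i)\le EX\le Cn .$$
If $b_i'\ne b_i$, then $\|v_i\|\ge\|b_i-b_i'\|>r_i'$, and so
$$\|A_{p_i'}^{-1}\|\,\|v_i\|\ge2^{-(B+2C_0)n}.$$
The block $s_i$ is independent of $(b_j,b_j')_{j\ge i}$ and $(s_j)_{j>i}$, since $r_j$ involves only blocks of index greater than $j$. Condition on these variables. Evaluate (11) at $o$, and apply a unit linear form whose composition with $A_{p_i'}^{-1}$ has maximal norm. Lemma 4(ii) and the choice of $K_0$ give
$$P\big(b_i'\ne b_i,\ |u_{i-1}(o)-o|\le C2^{-K_0n}\big)\le2^{-cn}P(b_i'\ne b_i).$$
If $i$ is the least index with $b_i'\ne b_i$, then $u'^{-1}u=u_{i-1}$. Summing over $i$, we get
$$P\big(b'\ne b,\ [u']_{K_0n}=[u]_{K_0n}\big)\le Cn2^{-cn}.$$
Combine this with (14) and Markov's inequality. With probability bounded below, the cube $[u]_{K_0n}$ has conditional probability at most $2^{-cn}$ given $\mathcal A$. This gives the first part of (8) and completes the proof of Lemma 5.

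**Lemma 6:** If $h>h_0$, then $h_x\ge\chi$ and $h_z>\chi$.

Take $(\mathcal A,u)$ from Lemma 5, with $K$ large in terms of $K_0$ and $\nu$. We turn $u$ into a random translation and then add independent copies of it. Write $\tau_t$ for translation by $t$.

*Step 1: variance.* Put $V_j=4^jE\operatorname{Var}(u\mid\mathcal A,[u]_j)$, where Var is the trace of the covariance. Chebyshev's inequality gives
$$H([u]_{j+R}\mid\mathcal A,[u]_j)\le C+CR4^RV_j .$$
Sum over $\epsilon n\le j\le K_0n$. If $\epsilon$ is small, the left sides add up to at least $cRn$, by (8). A large fixed $R$ then yields
$$\sum_{\epsilon n\le j\le K_0n}V_j\ge cn .\tag{15}$$

*Step 2: a translation.* Choose an integer $k$ uniformly in $[\epsilon n/(4\lambda_d),\,2K_0n/\lambda_d]$, and let $g=g_k$ come from an independent walk. Call $k$ *good* if
$$\big|\log\|A_{g_k}^{-1}\|-\lambda_dk\big|\le\rho,\qquad\|A_{g_k}\|\le2^{-\lambda_1k/2}.$$
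Here $\rho=o(n)$ tends to infinity and is chosen so that, with probability tending to one, all $k$ in the range are good.

Put $\ell=\lambda_dk+2\rho$ and $\mathcal A'=(k,\mathcal A,[u]_\ell)$. Choose $\hat u\in\mathcal K\cap[u]_\ell$ as a function of $\mathcal A'$, and put $v=A_{\hat u}^{-1}(u-\hat u)$. Then
$$ug=\hat u\,g\,(\mathrm{id}+v\cdot g).$$
Let $t=(v\cdot g)(o)$ if $k$ is good, and $t=0$ otherwise. Let $m=\lfloor\delta n\rfloor$, with a small constant $\delta<\epsilon/2$. By (7), $t$ is uniformly $o(1)$, and for good $k$ the map $\mathrm{id}+v\cdot g$ is within $2^{-m}$ of $\tau_t$.

Let $Y=[ugz]_{Kn}$, where $z$ is independent with law $\eta$. Then
$$I(u;Y|\mathcal A')=o(n),\qquad I(g;Y|u,\mathcal A')\le h_z\,Ek,\qquad I(g;Y|\mathcal A')\ge h_z\,Ek-o(n).$$
The first statement follows from (8), since $gz$ has law $\eta$. The third follows from Lemma 3. Indeed, $K$ is so large that $(\hat ug)^{-1}$ maps the cell $Y$ to a set of diameter $o(1)$.

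Put $\mathcal E=(\mathcal A',g)$. The chain rule gives $I(u;Y|\mathcal E)=o(n)$. For good $k$ and large $K$, the pair $(\mathcal E,Y)$ determines $[\tau_tz]_m$ up to boundedly many choices. Thus
$$I(t;[\tau_tz]_m\mid\mathcal E)=o(n).\tag{16}$$

*Step 3: variance at every scale.* Let $4\rho\le s\le m$. Put
$$j=s+\lceil\log\|A_g^{-1}\|\rceil+i,$$
where $i$ is an independent uniform integer in $[-C_1,C_1]$ and $C_1$ is a large constant. Let $\mathcal E_s=(\mathcal E,i,[u]_j)$. For good $k$ we have $j\ge\ell$. Given $\mathcal E_s$, the vector $t$ ranges over a set of diameter at most $C2^{-s}$. We claim that every unit linear form $e$ satisfies
$$E\operatorname{Var}(e(t)\mid\mathcal E_s)\ge c\,4^{-s}.\tag{17}$$

For each integer $j$, let $u^{(j)}$ be a conditionally independent copy of $u$ given $(\mathcal A,[u]_j)$, and put $w_j=A_u^{-1}(u-u^{(j)})$. This is independent of the walk, and $E\|w_j\|^2\ge c4^{-j}V_j$. For the random index $j$ above and good $k$, replacing $u$ by $u^{(j)}$ changes $t$ by $(w_j\cdot g)(o)+o(2^{-s})$.

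Now fix $j\in[\epsilon n,K_0n]$ and fix $w_j$. Let $g^*$ be a walk stopped when $\|A^{-1}\|$ first exceeds $2^{j-s}$. There are finitely many pairs of words $a,b$ in Lemma 4(i), so one pair works for $g^*$ with probability bounded below. With probability bounded below, our walk begins with that word $a$, continues with such a $g^*$, and then has the word $b$. So, with probability at least $c$, there is a good $k$ in the allowed range with
$$\big|\lceil\log\|A_{g_k}^{-1}\|\rceil-(j-s)\big|\le C_1,\qquad|e((w_j\cdot g_k)(o))|\ge c\,2^{j-s}\|w_j\| .$$
This $k$ and the matching $i$ are selected with probability at least $c/n$. Summing over $j$, the left side of (17) is at least $(c/n)4^{-s}\sum_jV_j-o(4^{-s})$. The claim follows from (15).

*Step 4: sums.* Fix $R$. Take $4^r$ independent copies of $(\mathcal E,t)$, where $r$ is large in terms of $R$. Let $w$ be the sum of the copies of $t$, and let $\mathcal F$ be the list of the copies of $\mathcal E$.

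Condition on the copies of $\mathcal E_s$. The summands remain independent, and each ranges over a set of diameter at most $C2^{-s}$. In particular, $[w]_{s-r}$ has bounded conditional entropy. By (17) and the law of large numbers, with probability at least $1-1/R$ the conditional covariance of $w$ lies between $c4^{r-s}$ and $C4^{r-s}$ times the identity. On this event the multivariate Berry–Esseen theorem bounds the probability of every cube of level $s-r+R$ by $C2^{-dR}$. Since conditioning lowers entropy,
$$H([w]_{s-r+R}\mid[w]_{s-r},\mathcal F)\ge dR-C,$$
with $C$ independent of $R$. Summing over $s$ in steps of $R$ gives
$$H([w]_m|\mathcal F)\ge(d-C/R)m-o(n).\tag{18}$$

On the other hand, the summands are independent. So the information which $[\tau_wz]_m$ carries about them is at most the sum of the informations about each one given all the others. By (16), this sum is $o(n)$. Hence
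$$H([z]_m)+o(n)\ge H([\tau_wz]_m|\mathcal F)\ge H([\theta]_m)+H([w]_m|\mathcal F)-C .$$
Use (18), let $n\to\infty$, and then let $R\to\infty$. We obtain
$$H([x]_m\mid[\theta]_m)=dm-o(m).\tag{19}$$

*Step 5: the two inequalities.* Apply (19) with $m=C_2n$, where $C_2$ is so large that $g_n\Delta$ always contains a ball of radius $2^{-m}$. Then $g_n\Delta$ meets at most $C2^{dm}|\det A_{g_n}|$ cubes of level $m$. So $H([x]_m|g_n)\le dm-\chi n+C$. By (19), both $I(g_n;[x]_m)$ and $I(g_n;[x]_m\mid[\theta]_m)$ are at least $\chi n-o(n)$. The first bound gives $h_x\ge\chi$.

By (4), $g_n$ determines $\theta$ to an exponentially small error. By (a), the entropy of $\theta$ at that precision is at least $cn$. Thus $I(g_n;[\theta]_m)\ge cn-o(n)$. Adding the second bound gives $h_z\ge\chi+c$, and Lemma 6 is proved.

We can now prove Proposition 1. Left Haar measure on $G$ is $|\det A|^{-1}\,db\,dA$, where $b$ is the translation part and $dA$ is Haar measure on $GL(V)$. In terms of singular values, the radial part of $dA$ is proportional to
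$$\prod_{i<j}\Big(\frac{\sigma_i}{\sigma_j}-\frac{\sigma_j}{\sigma_i}\Big)\prod_i\frac{d\sigma_i}{\sigma_i}.$$
With probability tending to one, $\gamma(g_n)\mathcal K_0$ lies in the set of maps with bounded translation part and singular values $2^{-\lambda_in+o(n)}$. The sets $\gamma\mathcal K_0$ are disjoint and have equal volume. Comparing volumes gives
$$h_0\le\chi+\sum_{i<j}(\lambda_j-\lambda_i).$$
Under (1), Lemmas 6 and 2 therefore give the density. The right side of (1) equals $\sum_j(2j-d)\lambda_j$, which is less than $d\chi$. So $h\ge(D-1)\chi$ implies (1).

Finally, by the Shannon theorem for random walks [16], $g_n$ lies with probability tending to one in a set of $2^{hn+o(n)}$ maps, each with determinant of modulus $2^{-\chi n+o(n)}$. If $h<\chi$, the corresponding images of $\Delta$ have total volume tending to zero and total $\mu$-mass tending to one. Hence $\mu$ is singular, and Proposition 1 is proved.

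For three states the gap between the two conditions can be closed.

**Proposition 2:** Assume (Z) and $D=3$. If $h>\chi$, then $\mu$ has a density in $L^p$ for some $p>1$.

If $h>h_0$, this follows from Lemmas 6 and 2. We may therefore assume $h_0\ge h>\chi$. We check the hypotheses of Lemma 2 directly.

Given $z$, consider the maps $g$ whose singular values are $2^{-\lambda_in+o(n)}$, which satisfy (4), and for which $x\in g\Delta$. For any two such maps, the images of the unit disc under their linear parts are comparable up to a factor $2^{o(n)}$. So $g^{-1}g'$ and its inverse have norm $2^{o(n)}$, and only $2^{o(n)}$ centres $\gamma(g)$ occur. Hence $H(\gamma(g_n)|z)=o(n)$, and
$$h_z\ge h_0>\chi .\tag{20}$$

To show $h_x=\chi$ I use two known theorems. Extend the sequence of factors to negative times, and put $\omega=(T_i)_{i\le n}$. Let $\mathsf E$ be the fast Oseledets line at time $n$. It is a function of $\omega$, and $A_{g_n}$ contracts it by $2^{-\lambda_2n+o(n)}$. Its law is the stationary law of the inverse matrices. Let $\pi$ be the orthogonal projection along $\mathsf E$.

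The first theorem is due to Feng [20, Theorems 1.2–1.4], and holds for affine systems which contract on average. It gives $d_1,d_2\in[0,1]$ such that $\mu$ is exact dimensional of dimension $d_1+d_2$, the measure $\pi\mu$ is almost surely exact dimensional of dimension $d_1$, and
$$h_x=d_1\lambda_1+d_2\lambda_2 .\tag{21}$$
Put $\alpha=d_1+d_2$. We must show that $\alpha=2$. If $\alpha=0$, then $h_x=0$, and $\mu$ is invariant under every factor. It is then a point mass at a common fixed point, contrary to (Z). Suppose, then, that $0<\alpha<2$.

The second theorem is Bourgain's projection theorem, in the form given by He [21]. Write $N_\delta$ for the covering number at scale $\delta$. Given $0<\alpha<2$ and $\kappa>0$, there is $\epsilon>0$ such that the following holds for small $\delta$. Let $Z$ be a subset of the unit disc with
$$N_\delta(Z)\ge\delta^{-\alpha+\epsilon},\qquad N_\delta(Z\cap B(y,r))\le\delta^{-\epsilon}r^\kappa N_\delta(Z)\quad\text{for all }y\text{ and }r\ge\delta.$$
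Let a random direction fall in each ball of radius $r\ge\delta$ with probability at most $\delta^{-\epsilon}r^\kappa$. Then, with probability at least $1-\delta^\epsilon$, every $Z'\subset Z$ with $N_\delta(Z')\ge\delta^\epsilon N_\delta(Z)$ satisfies $N_\delta(\pi Z')\ge\delta^{-\alpha/2-\epsilon}$.

Take for $Z$ a set of $\mu$-mass at least $3/4$ on which the local dimension of $\mu$ converges uniformly. The hypotheses hold by (a). Take for $Z'$ the points $y\in Z$ with $\pi\mu(B(\pi y,\delta))\ge\delta^{d_1+\epsilon/2}$. For small $\delta$ and most directions, $\mu(Z')\ge1/2$, so $Z'$ is large enough for the theorem. Since $N_\delta(\pi Z')\le C\delta^{-d_1-\epsilon/2}$, we conclude that $d_1>\alpha/2$. In other words,
$$d_1>d_2 .\tag{22}$$

By (20) and (21), $h_z>h_x$, so $\theta$ is not a function of $x$. As in [7], we exploit two different directions through the same point. Put $j=\lambda_2n$ and $m=(\lambda_2-\lambda_1)n$. Given $\omega$, the cubes $[x]_j$ and $[\pi x_n]_m$ determine each other up to $2^{o(n)}$ choices. Therefore
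$$I(\omega;x\mid[x]_j)=nh_x-\alpha j+d_1m+o(n)=o(n).$$
Draw a second sequence of factors, conditionally independent of the first given $x$, and mark its variables by a tilde. Conditional independence gives $I(\omega,\tilde\omega;x\mid[x]_j)=o(n)$. Hence
$$H([x]_{j+m}\mid[x]_j,\omega,\tilde\omega)=\alpha m+o(n).\tag{23}$$

We now count the possibilities, each count being valid with probability tending to one. By exact dimensionality, $[x]_j$ leaves $2^{\alpha m+o(n)}$ choices for $[x]_{j+m}$. Given also $\omega$, the point $x_n$ lies in one of $2^{o(n)}$ strips of width $C2^{-m}$ and mass $2^{-d_1m+o(n)}$. Its cube $[x_n]_m$ has mass $2^{-\alpha m+o(n)}$. So there are $2^{d_2m+o(n)}$ choices for this cube. Each choice fixes the component of $x$ normal to $\Theta(g_n)$ to within $2^{-j-m+o(n)}$. The same holds for $\tilde\omega$.

Since $P(\theta\ne\tilde\theta)>0$, the lines $\Theta(g_n)$ and $\Theta(\tilde g_n)$ make an angle at least $c$ with probability at least $c$. This event is determined by $(\omega,\tilde\omega)$. On it, the two normal components leave only $2^{2d_2m+o(n)}$ choices for $[x]_{j+m}$. The left side of (23) is thus at most $\alpha m-c(d_1-d_2)m+o(n)$, which contradicts (22). Hence $\alpha=2$ and $h_x=\chi$. Lemma 2 now proves Proposition 2.

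The entropy $h$ may be difficult to compute, but it cannot be very small.

**Proposition 3:** For each $D\ge3$ there is $\epsilon_D>0$ with the following property. Assume (Z), and let $p_*$ be the least probability of a value of $T_1$. If $\chi\le\epsilon_Dp_*$, then $\mu$ has a density in $L^p$ for some $p>1$.

Let $\Gamma$ be the group generated by the support of $\nu$. By (Z) it is not virtually solvable. Breuillard's uniform Tits alternative [22] then gives two free generators of a free subgroup, whose word lengths are bounded in terms of $D$ alone. Since the free group is nonamenable, every unit $f\in\ell^2(\Gamma)$ satisfies $\|Tf-f\|\ge c_D$ for some $T$ in the support.

It follows that convolution by $\nu'=(\delta_{\mathrm{id}}+\nu)/2$ has norm at most $1-c_D^2p_*/8$. So the $n$th convolution power of $\nu'$ has entropy at least $c_D^2p_*n/8$. That power is a mixture of $\nu_0,\dots,\nu_n$, and its entropy is at most $H(g_n)+\log(n+1)$. Thus $h\ge c_D^2p_*/8$, and Proposition 1 applies.

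Let us return to the matrices (2). The Zariski closure of the powers of $S_i$ contains the one-parameter group generated by $E_{ii}$, where $E_{ij}=e_if_j^{\,t}$. For $i\ne j$,
$$[E_{ii},E_{jj}]=\frac{E_{ij}-E_{ji}}{D-1},\qquad[E_{ii},E_{ij}-E_{ji}]=-E_{ij}-E_{ji}-\frac{2E_{ii}}{D-1}.$$
The $E_{ij}$ span the matrices with zero row sums. Hence (Z) holds for all $D\ge3$ and $0<q<1$.

Suppose that $q$ is not an algebraic integer. Then $\mathbb Q(q)$ has a non-archimedean absolute value with $|q|>1$. Let $\Omega_j$ be the set of column vectors $y$ with $|y_j|>|y_k|/|D-1|$ for all $k\ne j$. These sets are nonempty and disjoint. The matrix $S_i$ changes only the coordinate $y_i$, and the ultrametric inequality shows that it sends every $\Omega_j$ into $\Omega_i$. So distinct words of the same length give distinct matrices, and $h=\log D$.

For $D=3$, the common row therefore has a density for every $q\in(0,2/3)$ which is not an algebraic integer. This includes every rational and every transcendental value. For general $D\ge3$ the same holds whenever $(1-q)^{D-1}\ge1/D$. By Proposition 3, there is also an interval $0<q<q_D$ on which a density exists with no exceptions at all.

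Propositions 1 and 2 extend to the self-affine measure of any finite system of invertible affine contractions of $\mathbb R^d$, $d\ge2$, which generates a Zariski dense subgroup of the affine group. Take a simplex containing a neighbourhood of the attractor. For large $n$, all compositions of $n$ maps send this simplex into itself, so they are probability matrices in barycentric coordinates. They satisfy (Z), because the Zariski closure of the group they generate has finite index in the Zariski connected group $G$. Passing to these compositions keeps the measure and multiplies $h$ and all the $\lambda_i$ by $n$.

In conclusion, the shape of the asymptotic distribution depends on the distribution of the factors, as was observed in [1]. For three states and under (Z), however, the existence of a density is decided by the sign of $h-\chi$ whenever this is nonzero, no matter how closely distinct products approach one another. Two cases are not settled here: the critical case $h=\chi$, and, for $D\ge4$, the range between $\chi$ and the right side of (1). The method does not apply to $D=2$, where there is only one hyperplane direction and $h_z=h_x$.
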